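\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\argmax}{\operatorname*{arg\,max}}
\DeclareMathOperator{\IF}{IF}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\ind}[1]{\mathds 1_{\{#1\}}}
\newcommand{\w}{\mathsf w}
\newcommand{\G}{\boldsymbol{\mathsf G}}
\newcommand{\B}{\boldsymbol{\mathsf B}}
\newcommand{\LL}{\boldsymbol{\mathsf L}}

\title{The Minimax Regret of Finite-Variance Influence-Function Bandits Is Linear in the Number of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

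\begin{document}
\maketitle

\begin{abstract}
Carrasco and Cholaquidis maximize a concave utility of a mixture of $K$ reward laws using one influence-function score per round. If the score has second moment at most $V$ and every arm receives probability at least $\gamma$, their optimization error over $T$ rounds is $O(\gamma^{-1}\sqrt{VT\log(1/\gamma)})$. We determine how far this can be improved. The minimax regret is $\Theta(K\sqrt{VT})$ for $T\geqslant K^2$, uniformly in $0\leqslant\gamma\leqslant 1/(2K)$. Thus the usual bandit rate $\sqrt{KVT}$ is unattainable, even for a learner who knows the utility, sees the rewards and receives exact scores. Under a unit $p$-th moment bound, the rate for learning from scores is $\min\{T,\sqrt{KT}+KT^{1/p}\}$ for every $p>1$.

A log-barrier algorithm attains these rates without logarithmic factors and without an exploration floor. We also give a stability condition on the utility that restores the classical dependence on $K$. Finally, we show that the factor $1/\gamma$ is real for entropic mirror ascent, whose best regret against the unrestricted optimum is $T^{3/4}$ up to logarithms.
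\end{abstract}

\section{Introduction}

A learner who draws arm $k$ with probability $w_k$ collects rewards from the mixture $P^w=\sum_kw_kP^k$. In a statistical utility bandit, this mixture is evaluated by a functional $\mathfrak U$, and the task is to maximize $U(w)=\mathfrak U(P^w)$. Carrasco and Cholaquidis \cite{CC} observed that the influence function of $\mathfrak U$ at $P^w$, evaluated at the observed reward, yields an unbiased gradient estimate for $U$. We call this number the \emph{score}.

For concave $U$, they run entropic mirror ascent on the weights that are at least $\gamma$, and prove \cite[Corollary 1]{CC} that
\begin{equation}\label{eq:source}
\E[\Reg_\gamma(T)]\leqslant \frac2\gamma\sqrt{VT\log(1/\gamma)}+2\sum_{t=1}^T\E\|\B_t\|_\infty .
\end{equation}
Here $V$ bounds the second moment of the score under the current mixture, and $\B_t$ is the bias caused by estimating the influence function. The hypothesis is a natural one, since for regular functionals this moment is the asymptotic variance of the empirical utility \cite{Hampel}. Because $\gamma<1/K$, the first term of \eqref{eq:source} grows at least linearly in $K$. Experience with bandits suggests that a finer analysis or a better algorithm should reduce it to $\sqrt{KVT}$.

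We show that this is impossible. If the exact score has $p$-th moment at most $\sigma^p$ under every mixture, the minimax regret of learning from scores is
\begin{equation}\label{eq:main}
\Theta\Big(\sigma\min\big\{T,\ \sqrt{KT}+K\,T^{1/p}\big\}\Big).
\end{equation}
This holds for all $K\geqslant2$, $T\geqslant 1$, $p>1$ and $0\leqslant\gamma\leqslant1/(2K)$, with constants depending only on $p$. For $p=2$, the factor $\gamma^{-1}\sqrt{\log(1/\gamma)}$ in \eqref{eq:source} can therefore be replaced by $K$, and by nothing of smaller order. Finding an $\varepsilon$-optimal mixture takes order $K^2V/\varepsilon^2$ rounds. For $p\leqslant2$, the regret is $K^{1/p}$ times that of ordinary heavy-tailed bandits at long horizons, and the lower bound survives when the learner also knows $\mathfrak U$ and sees the rewards.

The obstruction comes from arms that are useful only together. A moment bound under the mixture allows a rarely played arm to carry its entire gradient in very rare, very large scores. For a linear utility, the learner can defeat this by giving each arm full weight in turn. Now suppose that $U(w)$ behaves like $\epsilon\min\{w_i,w_j\}$ for an unknown pair $\{i,j\}$. A score of unit variance can then vanish except with probability about $U(w)^2$. Whatever the learner plays, this probability averages to $O(\epsilon^2/K^2)$ over pairs. We realize such scores as the actual influence functions of a single concave functional.

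The matching algorithm combines a logarithmic barrier with clipped scores and a bonus. The barrier ordinarily costs a logarithmic factor, because it diverges at the boundary of the simplex. We remove this factor by comparing the iterates with the midpoint between the optimum and their own expected average. The bound allows estimated scores, with the bias term of \eqref{eq:source} up to a factor of two.

Two further results explain the gap between \eqref{eq:source} and the classical rate. First, if deleting an event of small probability cannot lower the utility by much, the minimax regret for $p\leqslant2$ returns to $\sigma K^{1-1/p}T^{1/p}$. Second, the factor $1/\gamma$ is not a loss in the analysis of \cite{CC}. Already with two arms, their algorithm incurs it up to logarithms, whatever the size of its constant or $1/\sqrt t$ steps.

Bandits with nonlinear objectives are studied in \cite{AD,BP,Cassel,Tatli} under Lipschitz, H\"older or arm-wise concentration conditions. With a $p$-th moment bound on \emph{each arm} and $p\leqslant2$, the optimal regret is of order $K^{1-1/p}T^{1/p}$, both for stochastic rewards \cite{BCL,WS} and for adversarial ones \cite{CZJ,ZIL}. These upper bounds do not apply under a moment bound for the mixture alone. Several of our tools come from this literature. The logarithmic barrier is used in \cite{Foster,WL}, and for heavy tails in \cite{CZJ,uniINF}. Bonuses inversely proportional to the sampling probability go back to \cite{Auer}, and Zhao, Ito and Li \cite{ZIL} use bonuses to offset clipping. Oracles that are rarely informative are a standard source of lower bounds in stochastic optimization \cite{NY,Vural}. Our stability condition is a form of resilience \cite{SCV}. To our knowledge, the rate \eqref{eq:main}, the construction that forces it, and the argument removing the logarithm are new.

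Section~\ref{sec:model} defines the model, and Section~\ref{sec:realization} constructs utilities with prescribed influence functions. Sections~\ref{sec:algorithm} and~\ref{sec:upper} give the algorithm and its regret. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:applications} treats resilient utilities and entropic mirror ascent, and Section~\ref{sec:conclusion} discusses the scope of the results.

\subsection{Notation}

We write $Pf=\int f\,dP$, and use sans serif letters for random quantities. The simplex in $\mathbb R^K$ is $\Delta$, its relative interior is $\mathring\Delta$, and $\Delta_\gamma=\{w\in\Delta:\min_kw_k\geqslant\gamma\}$ for $0\leqslant\gamma<1/K$. Throughout, $K\geqslant2$, $1<p<\infty$, $p'=p/(p-1)$ and $\bar p=\max\{p,2\}$. Positive constants $c_p,C_p$, and those implicit in $\asymp$, depend only on $p$.

\section{Bandits with influence-function scores}\label{sec:model}

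\subsection{Instances}

An instance consists of laws $P^1,\dots,P^K$ on $\mathbb R$ and a functional $\mathfrak U$. The first assumption collects the continuity, differentiability and concavity conditions of \cite{CC}.

\begin{assumption}\label{ass:concave}
The function $U(w)=\mathfrak U(P^w)$ is continuous and concave on $\Delta$. For each $w\in\mathring\Delta$ there is an influence function $f_w=\IF[P^w]\in L^1(P^w)$, jointly measurable in $w$ and the reward, with $P^wf_w=0$. The derivative of $U$ at $w$ in any direction $v$ with $\sum_kv_k=0$ is $\langle\mathbf g(w),v\rangle$, where $g_k(w)=P^kf_w$.
\end{assumption}

\begin{assumption}\label{ass:moment}
For every $w\in\mathring\Delta$, $P^w|f_w|^p\leqslant\sigma^p$.
\end{assumption}

For $p=2$ and exact scores, Assumption~\ref{ass:moment} implies the variance condition \cite[Assumption 3]{CC} with $V=\sigma^2$. It is much weaker than a bound for each arm. For example, on a finite reward set, the Hellinger affinity $\mathfrak U(P)=\sum_r\sqrt{P\{r\}Q\{r\}}$ to a target $Q$ has
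\[
f_w(r)=\tfrac12\sqrt{Q\{r\}/P^w\{r\}}-\tfrac12U(w).
\]
Hence $P^wf_w^2\leqslant1/4$, while $P^kf_w^2$ can be of order $1/w_k$.

\begin{lemma}\label{lem:osc}
Under Assumptions~\ref{ass:concave} and~\ref{ass:moment}, $|U(u)-U(w)|\leqslant2p'\sigma$ for all $u,w\in\Delta$.
\end{lemma}

\begin{proof}
By continuity we may take $u,w\in\mathring\Delta$. Put $z=su+(1-s)w$ with $0<s<1$. Since $P^z\geqslant sP^u$ and $P^z\geqslant(1-s)P^w$,
\[
\Big|\frac{d}{ds}U(z)\Big|=|P^uf_z-P^wf_z|\leqslant\sigma s^{-1/p}+\sigma(1-s)^{-1/p}.
\]
Integrating over $s$ gives the claim.
\end{proof}

\subsection{Policies and regret}

In round $t$ the learner chooses $\w_t\in\Delta_\gamma\cap\mathring\Delta$. Then $\mathsf A_t\sim\w_t$ and $\mathsf R_t\sim P^{\mathsf A_t}$ are drawn, and the exact score is $\mathsf Y_t=f_{\w_t}(\mathsf R_t)$. We distinguish two kinds of policy, both possibly randomized.
\begin{itemize}
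\item A \emph{score policy} uses the past pairs $(\mathsf A_s,\mathsf Y_s)$ and the parameters $p,\sigma,K,T,\gamma$. The Exact IF method of \cite{CC} is of this kind.
\item An \emph{informed policy} also knows $\mathfrak U$ and sees the past rewards.
\end{itemize}
As in \cite{CC}, set
\[
U^\star_\gamma=U(w^\star_\gamma)=\max_{\Delta_\gamma}U,\qquad
\Reg_\gamma(T)=\sum_{t=1}^T\big(U^\star_\gamma-U(\w_t)\big).
\]
By concavity, the average $\bar\w_T=T^{-1}\sum_t\w_t$ satisfies
\begin{equation}\label{eq:average}
U^\star_\gamma-U(\bar\w_T)\leqslant\Reg_\gamma(T)/T.
\end{equation}
Our minimax lower bounds will hold for any recommendation $\widehat\w\in\Delta_\gamma$ that the policy computes after $T$ rounds, and hence for the regret.

\begin{remark}
The feedback is one value of the influence function. If $\mathfrak U$ is known and concave, with supergradient $f_w$, then $U(w)=\sup_P\{\mathfrak U(P)-Pf_w\}$. Revealing the whole function $f_w$ would thus reveal the objective value without noise.
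\end{remark}

\section{Utilities with prescribed influence functions}\label{sec:realization}

In a lower bound for stochastic optimization one is free to design the gradient noise. Here the noise has to be the derivative of a functional. We first show that this leaves enough freedom.

\subsection{A realization result}

Let $\lambda^k$ be the uniform law on $[k-1,k)$, and let $\lambda^w=\sum_kw_k\lambda^k$. Let $F$ be concave on $\Delta$ and $C^1$ near $\Delta$, with centered gradient $g_k(z)=\partial_kF(z)-\langle z,\nabla F(z)\rangle$. A family $(f_z)_{z\in\Delta}$ is \emph{admissible} for $F$ if:
\begin{enumerate}
\item[(a)] $f_z$ is a linear combination of a fixed finite number of indicators of subintervals of $[0,K)$, whose coefficients and endpoints are continuous in $z$;
\item[(b)] $\lambda^kf_z=g_k(z)$ for all $k$ and $z$;
\item[(c)] $f_z=f_w$ whenever $F$ is affine on the segment $[z,w]$.
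\end{enumerate}

\begin{proposition}\label{prop:realize}
For an admissible family and a finite signed measure $\mu$, define
\[
\mathfrak U(\mu)=\inf_{z\in\Delta}\{F(z)+\mu f_z\}.
\]
Then $\mathfrak U$ is concave and Lipschitz for the Kolmogorov distance, and $\mathfrak U(\lambda^w)=F(w)$. Moreover, for every atomless finite signed measure $\nu$,
\[
\lim_{s\to0}\frac{\mathfrak U(\lambda^w+s\nu)-\mathfrak U(\lambda^w)}{s}=\nu f_w .
\]
In particular, Assumption~\ref{ass:concave} holds for the arms $\lambda^k$, with $\IF[\lambda^w]=f_w$.
\end{proposition}

\begin{proof}
An infimum of affine maps is concave. The Lipschitz property holds because the $f_z$ have uniformly bounded variation. By (b),
\[
F(z)+\lambda^wf_z=F(z)+\langle\nabla F(z),w-z\rangle\geqslant F(w).
\]
Equality holds at $z=w$. At any other point of equality, $F$ is affine on $[z,w]$, so $f_z=f_w$.

The rest is Danskin's argument \cite{Danskin}. By (a), the map $z\mapsto\nu f_z$ is continuous. Hence the infimum for $\mu=\lambda^w+s\nu$ is attained at some $z_s$, and
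\[
s\,\nu f_{z_s}\leqslant\mathfrak U(\lambda^w+s\nu)-F(w)\leqslant s\,\nu f_w .
\]
Every limit point of $z_s$ as $s\to0$ is a minimizer for $s=0$. Therefore $\nu f_{z_s}\to\nu f_w$.
\end{proof}

Since all atomless directions are allowed, the centered influence function is determined almost everywhere. Thus our examples do not exploit the non-uniqueness of $f_w$ that Assumption~\ref{ass:concave} leaves open.

\subsection{Sparse scores}

Given a continuous height $H(z)>0$ with $H(z)\geqslant\max_k|g_k(z)|$, put
\begin{equation}\label{eq:sparse}
f_z(k-1+\xi)=H(z)\Big(\ind{\xi<g_k(z)^+/H(z)}-\ind{\xi<g_k(z)^-/H(z)}\Big),\qquad 0\leqslant\xi<1,
\end{equation}
where $g^\pm$ denote the positive and negative parts. This family satisfies (a) and (b). Writing $a(z)=\sum_kz_k|g_k(z)|$, we have
\begin{equation}\label{eq:sparse_props}
\lambda^z(f_z\neq0)=\frac{a(z)}{H(z)},\qquad\lambda^z|f_z|^p=a(z)H(z)^{p-1}.
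\end{equation}

\subsection{Complementary arms}

For a nonempty set $S$ of arms and $0<\epsilon\leqslant1/2$, define
\[
F_S(w)=\epsilon\Big(1+\sum_{k\in S}\frac1{x_k}\Big)^{-1},\qquad x_k=w_k+\frac1K .
\]
Let $g_{S,k}$ and $a_S$ be the associated quantities. Both $F_S$ and $g_{S,k}$ depend only on the coordinates in $S$.

\begin{lemma}\label{lem:harmonic}
The function $F_S$ is concave. If it is affine on $[z,w]$, then $z$ and $w$ agree on $S$. Furthermore,
\[
0<F_S(w)\leqslant\epsilon\min\Big\{1,\prod_{k\in S}x_k^{1/|S|}\Big\},\qquad
|g_{S,k}(w)|\leqslant\epsilon,\qquad
a_S(w)\leqslant2\min\Big\{F_S(w),\ \epsilon\sum_{k\in S}w_k\Big\}.
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz,
\[
F_S(w)=\epsilon\min\Big\{\theta_0^2+\sum_{k\in S}\theta_k^2x_k:\ \theta_0+\sum_{k\in S}\theta_k=1\Big\}.
\]
The minimizer is unique and positive, and satisfies $x_k=\theta_0/\theta_k$. This formula gives concavity. If $F_S$ is affine on a segment, the minimizer at the midpoint is also optimal at both ends, so the ends agree on $S$.

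The bound on $F_S$ follows from $F_S\leqslant\epsilon\min\{1,\min_{k\in S}x_k\}$. Finally, $\partial_kF_S=\epsilon\theta_k^2\in[0,\epsilon]$ for $k\in S$, and the other partial derivatives vanish. Hence $|g_{S,k}|\leqslant\epsilon$ and $a_S\leqslant2\langle w,\nabla F_S\rangle=2\epsilon\sum_{k\in S}\theta_k^2w_k$, which gives the last bound.
\end{proof}

In particular, \eqref{eq:sparse} is admissible for $F_S$ whenever $H$ depends only on the coordinates in $S$.

\section{The log-barrier ascent algorithm}\label{sec:algorithm}

Let $\psi(w)=-\sum_k\log w_k$. Algorithm~\ref{alg} uses clipping levels $M_t=M(t)$ and deterministic bonuses $b_t$. We require $M$ to be continuous, concave and strictly increasing on $[0,\infty)$, with
\begin{equation}\label{eq:schedule}
M(0)=0,\qquad\int_0^T\frac{M(s)}s\,ds\leqslant\bar pM_T,\qquad0\leqslant b_t\leqslant M_t .
\end{equation}

\begin{algorithm}[h]
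\caption{Clipped log-barrier ascent on $\Delta_\gamma$, with $\gamma=0$ allowed}\label{alg}
\begin{algorithmic}[1]
\State $\LL_0\gets0$
\For{$t=1,2,\dots$}
\State $\w_t\gets\argmax_{w\in\Delta_\gamma}\{\langle\LL_{t-1},w\rangle-4M_t\psi(w)\}$
\State Draw $\mathsf A_t\sim\w_t$ and receive the score $\mathsf Y_t$
\State $\bar{\mathsf Y}_t\gets\max\{-M_t,\min\{\mathsf Y_t,M_t\}\}$
\State $\mathsf G_{t,k}\gets(\ind{\mathsf A_t=k}\bar{\mathsf Y}_t+b_t)/\w_{t,k}$ for $k=1,\dots,K$
\State $\LL_t\gets\LL_{t-1}+\G_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The maximization is separable and reduces to finding one Lagrange multiplier. By induction on $t$, the coordinates of $\w_t$ have a deterministic positive lower bound, so all expectations below are finite.

The next lemma is the usual inequality for following the regularized leader. We prove it because we need to keep the terms $-\psi(\w_t)$. Set $\beta_t=4M_t$, $d_t=\beta_t-\beta_{t-1}$ and
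\[
\mathsf Q_t=\frac1{\beta_t}\sum_k(\w_{t,k}\mathsf G_{t,k})^2.
\]

\begin{lemma}\label{lem:ftrl}
For every $u\in\Delta_\gamma\cap\mathring\Delta$,
\[
\sum_{t=1}^T\langle\G_t,u-\w_t\rangle\leqslant\sum_{t=1}^Td_t\big(\psi(u)-\psi(\w_t)\big)+\sum_{t=1}^T\mathsf Q_t .
\]
\end{lemma}

\begin{proof}
Let $\Phi_t=\max_{w\in\Delta_\gamma}\{\langle\LL_t,w\rangle-\beta_t\psi(w)\}$ and $\Phi_0=0$. Fix $w\in\Delta_\gamma\cap\mathring\Delta$. Put $r_k=w_k/\w_{t,k}$ and $y_k=\w_{t,k}\mathsf G_{t,k}/\beta_t$, so that $|y_k|\leqslant1/2$. First-order optimality of $\w_t$ gives
\[
\langle\LL_{t-1},w\rangle-\beta_t\psi(w)\leqslant\langle\LL_{t-1},\w_t\rangle-\beta_t\psi(\w_t)-\beta_t\sum_k(r_k-1-\log r_k).
\]
The first two terms on the right sum to at most $\Phi_{t-1}-d_t\psi(\w_t)$. Add $\langle\G_t,w\rangle=\langle\G_t,\w_t\rangle+\beta_t\sum_ky_k(r_k-1)$ to both sides, and use
\[
\sup_{r>0}\{y(r-1)-(r-1-\log r)\}=-y-\log(1-y)\leqslant y^2\qquad(|y|\leqslant1/2).
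\]
This yields $\Phi_t\leqslant\Phi_{t-1}-d_t\psi(\w_t)+\langle\G_t,\w_t\rangle+\mathsf Q_t$. Sum over $t$ and use $\Phi_T\geqslant\langle\LL_T,u\rangle-\beta_T\psi(u)$.
\end{proof}

\section{Regret analysis}\label{sec:upper}

One usually takes $u$ at distance about $1/T$ from the optimum, and pays $\psi(u)\approx K\log T$. The following choice loses only a constant factor. It is deterministic, so it can be used inside conditional expectations.

\begin{proposition}\label{prop:midpoint}
Suppose Assumption~\ref{ass:concave} and \eqref{eq:schedule} hold, and let $u=\frac12w^\star_\gamma+\frac12\E[\bar\w_T]$. Then
\begin{align}
\E[\Reg_\gamma(T)]&\leqslant2\sum_{t=1}^T\E[U(u)-U(\w_t)],\label{eq:half}\\
\sum_{t=1}^T\E\langle\G_t,u-\w_t\rangle&\leqslant4(\bar p+\log2)KM_T+\sum_{t=1}^T\E[\mathsf Q_t].\label{eq:nolog}
\end{align}
\end{proposition}

\begin{proof}
Concavity gives $U(u)\geqslant\frac12U^\star_\gamma+\frac1{2T}\sum_t\E[U(\w_t)]$, which rearranges to \eqref{eq:half}.

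For each $n\leqslant T$ we have $u\geqslant\frac n{2T}\E[\bar\w_n]$ coordinatewise. Since $\psi$ is convex and decreasing in each coordinate,
\[
n\psi(u)\leqslant\sum_{t=1}^n\E[\psi(\w_t)]+Kn\log\frac{2T}n\leqslant\sum_{t=1}^n\Big(\E[\psi(\w_t)]+K\log\frac{2T}t\Big).
\]
The $d_t$ are nonnegative and nonincreasing. Summation by parts therefore gives
\begin{align*}
\sum_{t=1}^Td_t\big(\psi(u)-\E[\psi(\w_t)]\big)&\leqslant K\sum_{t=1}^Td_t\log\frac{2T}t\leqslant4K\int_0^T\log\frac{2T}s\,dM(s)\\
&=4K\Big(M_T\log2+\int_0^T\frac{M(s)}s\,ds\Big).
\end{align*}
Now \eqref{eq:nolog} follows from \eqref{eq:schedule} and Lemma~\ref{lem:ftrl}.
\end{proof}

In the next theorem the scores may be estimated. Let $\E_t$ denote expectation given the history before $\mathsf A_t$ is drawn, and let $\mu_{t,k}=\E_t[\mathsf Y_t\mid\mathsf A_t=k]$. The bias, as defined in \cite{CC}, is
\[
\B_t=\mu_t-\langle\w_t,\mu_t\rangle\mathbf 1-\mathbf g(\w_t).
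\]
It vanishes for exact scores.

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass:concave} holds and $\E_t|\mathsf Y_t|^p\leqslant\sigma^p$ for all $t$. Run Algorithm~\ref{alg} with
\[
M(t)=\sigma\big(t^{1/p}+\sqrt{t/K}\big),\qquad b_t=\sigma^pM_t^{1-p}.
\]
Then, for every $0\leqslant\gamma<1/K$ and $T\geqslant1$,
\[
\E[\Reg_\gamma(T)]\leqslant16\,\bar p\,\sigma\big(\sqrt{KT}+KT^{1/p}\big)+4\sum_{t=1}^T\E\|\B_t\|_\infty .
\]
\end{theorem}

\begin{proof}
The conditions \eqref{eq:schedule} hold by direct integration and because $b_t\leqslant\sigma\leqslant M_t$. Let $e_k=\E_t[\ind{\mathsf A_t=k}|\mathsf Y_t-\bar{\mathsf Y}_t|]$. Since $|\mathsf Y_t-\bar{\mathsf Y}_t|\leqslant|\mathsf Y_t|^pM_t^{1-p}$, we have $\sum_ke_k\leqslant b_t$. The bonus therefore covers the clipping error in each coordinate:
\[
0\leqslant\E_t[\mathsf G_{t,k}]-\mu_{t,k}\leqslant\frac{b_t+e_k}{\w_{t,k}}.
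\]
Take $u$ as in Proposition~\ref{prop:midpoint}. Pairing the left inequality with $u$ and the right one with $\w_t$, we obtain
\begin{equation}\label{eq:optimism}
U(u)-U(\w_t)\leqslant\langle\mathbf g(\w_t),u-\w_t\rangle\leqslant\E_t\langle\G_t,u-\w_t\rangle+(K+1)b_t+2\|\B_t\|_\infty .
\end{equation}

Next, $\E_t[\bar{\mathsf Y}_t^2]$ is at most $\sigma^2$ if $p\geqslant2$, and at most $\sigma^pM_t^{2-p}=b_tM_t$ if $p<2$. In both cases,
\[
\E_t[\mathsf Q_t]\leqslant\frac{2\E_t[\bar{\mathsf Y}_t^2]+(K+1)b_t^2}{4M_t}\leqslant\frac{\sigma^2}{2M_t}+\frac{K+3}4\,b_t .
\]
We also have $\sum_t\sigma^2/(2M_t)\leqslant\sigma\sqrt{KT}$ and $\sum_tb_t\leqslant p\sigma T^{1/p}$. Sum \eqref{eq:optimism} over $t$ and apply \eqref{eq:nolog}. The terms other than the bias total at most
\[
4(\bar p+\log2)KM_T+\sigma\sqrt{KT}+\frac{5K+7}4\,p\sigma T^{1/p}\leqslant8\bar p\sigma\big(\sqrt{KT}+KT^{1/p}\big).
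\]
Inequality \eqref{eq:half} finishes the proof.
\end{proof}

\begin{remark}
The bias term also has the right order for score policies. Suppose that $U(w)=\epsilon w_k$ and that all estimated scores are zero. Then $\|\B_t\|_\infty\leqslant\epsilon$, and for $\gamma\leqslant1/(2K)$ the expected regret, averaged over $k$, is $\epsilon T(K-1)(1/K-\gamma)\geqslant\epsilon T/4$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

From now on the scores are exact. In this section $\gamma\leqslant1/(2K)$. Multiplying a utility by $\sigma$ multiplies its scores and its regret by $\sigma$, so we take $\sigma=1$ in the constructions.

\subsection{One utility for all instances}

Let $\mathcal S$ be a family of nonempty sets of arms. For each $S\in\mathcal S$, choose an admissible family $(f_{S,z})$ for $F_S$, and let $\mathfrak U_S$ be given by Proposition~\ref{prop:realize}. An informed policy knows the utility, so we move the dependence on $S$ into the arms. Choose disjoint unit intervals $J_S\subset[K,\infty)$, with uniform laws $\kappa_S$. With $\delta=1/(16T)$, set
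\[
P_S^k=(1-\delta)\lambda^k+\delta\kappa_S,\qquad
\mathfrak V(P)=(1-\delta)\sum_{S\in\mathcal S}\min\Big\{\mathfrak U_S\Big(\frac P{1-\delta}\Big),\ \frac{P(J_S)}\delta\Big\}.
\]

\begin{lemma}\label{lem:single}
The functional $\mathfrak V$ is concave and Lipschitz for the Kolmogorov distance. With the arms $P_S^k$ it satisfies Assumption~\ref{ass:concave}, with $U=(1-\delta)F_S$ and $\IF[P_S^w]=f_{S,w}$ almost surely under $P_S^w$. Also, $P_S^w|f_{S,w}|^p\leqslant\lambda^w|f_{S,w}|^p$.
\end{lemma}

\begin{proof}
Finite sums and minima preserve concavity and the Lipschitz property. At $P=P_S^w$, the two entries of the minimum indexed by $S'$ are $F_{S'}(w)\in(0,1)$ and $\ind{S'=S}$. The first is strictly smaller if $S'=S$, and the second is strictly smaller otherwise. Hence $\mathfrak V(P_S^w)=(1-\delta)F_S(w)$, and the derivative in atomless directions is represented by
\[
f_{S,w}+\frac{1-\delta}\delta\sum_{S'\neq S}\mathds 1_{J_{S'}} .
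\]
The sum vanishes $P_S^w$-almost surely. Centering and the moment bound follow because $f_{S,w}$ vanishes on $J_S$.
\end{proof}

\subsection{The factor $K$}

\begin{theorem}\label{thm:lower}
For every $p,\sigma,K,T$ there are a concave utility and finitely many choices of compactly supported arms, each satisfying Assumptions~\ref{ass:concave} and~\ref{ass:moment}, with the following property. For every $\gamma\leqslant1/(2K)$, every informed policy and every recommendation $\widehat\w\in\Delta_\gamma$, one of these choices has
\[
\E[U^\star_\gamma-U(\widehat\w)]\geqslant c_p\,\sigma\min\big\{1,\ KT^{-1/p'}\big\}.
\]
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:single} with the sparse scores \eqref{eq:sparse}. The family $\mathcal S$, the heights $H_S$ and the scale $\epsilon$ are chosen below. Let $\mathsf S$ be uniform on $\mathcal S$. Since $1-\delta\geqslant1/2$, it suffices to bound the expected gap for $F_{\mathsf S}$.

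\emph{Step 1: coupling.} Consider a reference run in which the policy receives the rewards $\mathsf R_t^0=\mathsf A_t^0-1+\xi_t$, with independent uniform variables $\xi_t\in[0,1)$, and every score is zero. Its iterates $\w_t^0$ and its recommendation $\widehat\w^0$ are independent of $\mathsf S$.

Generate the true run from the same randomness, replacing each reward independently with probability $\delta$ by a draw from $\kappa_{\mathsf S}$. Let $D$ be the event that, for some $t\leqslant T$, a replacement occurs or $f_{\mathsf S,\w_t^0}(\mathsf R_t^0)\neq0$. Outside $D$ the two runs coincide. In both cases below we verify that
\begin{equation}\label{eq:rare}
\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\frac{a_S(w)}{H_S(w)}\leqslant\frac1{16T}\qquad\text{for every }w\in\Delta .
\end{equation}
By \eqref{eq:sparse_props} and a union bound, this gives $\mathbb P(D)\leqslant1/8$.

\emph{Step 2: many arms.} Let $m=\lceil p'\rceil$ and suppose that $K\geqslant K_0:=4(1+2m^2)$. Let $\mathcal S$ consist of all sets of size $m$, and take
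\[
\epsilon=\min\Big\{\frac12,\ \frac K4(16T)^{-1/p'}\Big\},\qquad H_S=(2F_S)^{-1/(p-1)}\geqslant1 .
\]
Lemma~\ref{lem:harmonic} gives $a_SH_S^{p-1}\leqslant1$, so Assumption~\ref{ass:moment} holds. It also gives $a_S/H_S\leqslant(2F_S)^{p'}$. Since $\sum_kx_k=2$, Maclaurin's inequality bounds the average of $\prod_{k\in S}x_k$ over $\mathcal S$ by $(2/K)^m$. By Jensen's inequality,
\begin{equation}\label{eq:maclaurin}
\E[F_{\mathsf S}(w)^r]\leqslant(2\epsilon/K)^r\qquad(w\in\Delta,\ 0<r\leqslant m).
\end{equation}
Taking $r=p'$ proves \eqref{eq:rare}.

By symmetry, $F^\star=\max_{\Delta_\gamma}F_S$ does not depend on $S$. Since $1-K\gamma\geqslant1/2$, some point of $\Delta_\gamma$ gives weight at least $1/(2m)$ to every arm of $S$. Hence $F^\star\geqslant\epsilon/(1+2m^2)\geqslant4\epsilon/K$. The gap is always nonnegative, so \eqref{eq:maclaurin} with $r=1$ yields
\[
\E[F^\star-F_{\mathsf S}(\widehat\w)]\geqslant F^\star\,\mathbb P(D^c)-\E[F_{\mathsf S}(\widehat\w^0)]\geqslant\frac78F^\star-\frac{2\epsilon}K\geqslant\frac{3\epsilon}{8(1+2m^2)} .
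\]

\emph{Step 3: few arms.} The following construction works for every $K\geqslant2$. Let $\mathcal S$ consist of the singletons, write $\mathsf S=\{\mathsf k\}$, and take
\[
\epsilon=\frac14\min\Big\{1,\Big(\frac K{16T}\Big)^{1/p'}\Big\},\qquad H_S\equiv H=(2^p\epsilon)^{-1/(p-1)}\geqslant\epsilon .
\]
For all $j,k,z$,
\begin{equation}\label{eq:armwise}
\lambda^j|f_{\{k\},z}|^p\leqslant\epsilon H^{p-1}=2^{-p},
\end{equation}
so Assumption~\ref{ass:moment} holds. Moreover, $a_{\{k\}}(w)/H\leqslant2w_k(2\epsilon)^{p'}\leqslant w_k(4\epsilon)^{p'}$, which gives \eqref{eq:rare}.

The largest weight allowed in $\Delta_\gamma$ is $1-(K-1)\gamma\geqslant1/K+1/4$, and $\partial_kF_{\{k\}}=\epsilon/(1+x_k)^2\geqslant\epsilon/7$. Therefore
\begin{equation}\label{eq:singleton}
\E[\widehat\w_{\mathsf k}]\leqslant\frac1K+\frac18
\quad\Longrightarrow\quad
\E\Big[\max_{\Delta_\gamma}F_{\mathsf S}-F_{\mathsf S}(\widehat\w)\Big]\geqslant\frac\epsilon{56}.
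\end{equation}
The premise holds because $\E[\widehat\w^0_{\mathsf k}]=1/K$ and $\mathbb P(D)\leqslant1/8$. For $K<K_0$, the resulting bound has the required order.
\end{proof}

\subsection{The minimax rate}

\begin{corollary}\label{cor:minimax}
For all $K\geqslant2$, $T\geqslant1$ and $0\leqslant\gamma\leqslant1/(2K)$,
\[
\inf_{\text{\rm score policies}}\ \sup_{\text{\rm instances}}\ \E[\Reg_\gamma(T)]\asymp\sigma\min\big\{T,\ \sqrt{KT}+KT^{1/p}\big\},
\]
where the instances satisfy Assumptions~\ref{ass:concave} and~\ref{ass:moment}. The minimax error of a final recommendation is of order $1/T$ times this quantity. For $p\leqslant2$, both statements also hold for informed policies.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}, Lemma~\ref{lem:osc} and \eqref{eq:average}. Theorem~\ref{thm:lower} gives the term $KT^{1/p}$, which dominates when $p\leqslant2$.

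For the term $\sqrt{KT}$ we use the change-of-measure argument of \cite{Auer}. Take $\epsilon=\frac18\min\{1,\sqrt{K/T}\}$, and apply Proposition~\ref{prop:realize} to $F_{\{k\}}$ with
\[
f_z(j-1+\xi)=2\,\ind{\xi<(1+g_{\{k\},j}(z))/2}-1 .
\]
This family is admissible and takes the values $\pm1$ on $[0,K)$, so Assumption~\ref{ass:moment} holds. Compare with a reference run in which the scores are independent fair signs. At weights $w$, the Kullback--Leibler divergence from the reference law of $(\mathsf A_t,\mathsf Y_t)$ to its law under instance $k$ is
\[
-\frac12\sum_jw_j\log\big(1-g_{\{k\},j}(w)^2\big)\leqslant\epsilon\,a_{\{k\}}(w)\leqslant2\epsilon^2w_k .
\]
By the chain rule, the divergence over $T$ rounds, averaged over $k$, is at most $2\epsilon^2T/K\leqslant1/32$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$. Now apply \eqref{eq:singleton}.
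\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Resilient utilities}

In Algorithm~\ref{alg}, the extra power of $K$ pays for the bonus. The bonus is unnecessary if deleting a rare event costs little utility.

\begin{assumption}\label{ass:resilient}
For all $u,w\in\mathring\Delta$ and every Borel set $E$ with $q=P^u(E)<1$, the conditional law $P'=P^u(\,\cdot\mid E^c)$ satisfies
\[
\mathfrak U(P')\leqslant U(w)+P'f_w,\qquad(1-q)\big(U(u)-\mathfrak U(P')\big)\leqslant\sigma q^{1/p'} .
\]
\end{assumption}

The first inequality is the tangent inequality of a concave functional. For the mean, the second follows from Assumption~\ref{ass:moment} by H\"older's inequality. It also holds for any utility that is $\sigma$-Lipschitz in total variation. For the Hellinger affinity it holds with $p=2$ and $\sigma=1$, since $U(u)-\mathfrak U(P')\leqslant\sum_{r\in E}\sqrt{P^u\{r\}Q\{r\}}\leqslant\sqrt q$.

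\begin{theorem}\label{thm:resilient}
Let $1<p\leqslant2$ and $0\leqslant\gamma\leqslant1/(2K)$. Over the instances satisfying Assumptions~\ref{ass:concave} to~\ref{ass:resilient}, the minimax regret of score policies is $\asymp\sigma\min\{T,K^{1-1/p}T^{1/p}\}$. It is attained by Algorithm~\ref{alg} with $M(t)=\sigma(t/K)^{1/p}$ and $b_t=0$.
\end{theorem}

\begin{proof}
Put $\tau_t=\sigma^pM_t^{1-p}=\sigma(K/t)^{1/p'}$, and take $u$ as in Proposition~\ref{prop:midpoint}. Let $f=f_{\w_t}$, and let $\bar f$ be $f$ clipped to $[-M_t,M_t]$. Set $E=\{f>M_t\}$ and $q=P^u(E)$. By Assumption~\ref{ass:resilient},
\[
(1-q)\big(U(u)-U(\w_t)\big)\leqslant\sigma q^{1/p'}+P^u(f\mathds 1_{E^c})\leqslant\sigma q^{1/p'}+P^u\bar f-M_tq .
\]
This also holds, trivially, when $q=1$. Lemma~\ref{lem:osc} gives $q(U(u)-U(\w_t))\leqslant2p'\sigma q^{1/p'}$. Adding the two bounds and using Young's inequality,
\[
U(u)-U(\w_t)\leqslant P^u\bar f+3p'\sigma q^{1/p'}-M_tq\leqslant P^u\bar f+(3p')^p\tau_t .
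\]
Since $P^{\w_t}f=0$, we have $P^{\w_t}\bar f\leqslant\tau_t$. Also, $\E_t\langle\G_t,u-\w_t\rangle=P^u\bar f-P^{\w_t}\bar f$ and $\E_t[\mathsf Q_t]\leqslant\tau_t/4$. Proposition~\ref{prop:midpoint} thus bounds the expected regret by
\[
C_p\Big(KM_T+\sum_{t=1}^T\tau_t\Big)\leqslant(1+p)C_p\,\sigma K^{1-1/p}T^{1/p},
\]
and Lemma~\ref{lem:osc} bounds it by $2p'\sigma T$.

For the lower bound, let $\sigma=1$ and use Step 3 of the proof of Theorem~\ref{thm:lower}, with the utilities $\mathfrak U_{\{k\}}$ and the arms $\lambda^j$. A score policy is not told the utility, so the same coupling applies without replacements. It remains to check Assumption~\ref{ass:resilient}. The tangent inequality holds by the definition of $\mathfrak U_{\{k\}}$. Writing $f_z=f_{\{k\},z}$, H\"older's inequality and \eqref{eq:armwise} give
\[
(1-q)\big(U(u)-\mathfrak U_{\{k\}}(P')\big)\leqslant\sup_z\big\{\lambda^u(f_z\mathds 1_E)-q\,\lambda^uf_z\big\}\leqslant\tfrac12q^{1/p'}+\tfrac12q\leqslant q^{1/p'}.\qedhere
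\]
\end{proof}

\subsection{Entropic mirror ascent}

We now consider \cite[Algorithm 1]{CC} with two arms, exact scores and uniform initial weights. Write $\mathsf x_t=\w_{t,1}$ and $\mathsf h_t=\log(\mathsf x_t/(1-\mathsf x_t))$, so that $\mathsf h_1=0$. Each round adds
\[
\eta_t\mathsf Y_t\Big(\frac{\ind{\mathsf A_t=1}}{\mathsf x_t}-\frac{\ind{\mathsf A_t=2}}{1-\mathsf x_t}\Big)
\]
to $\mathsf h_t$, and then projects the corresponding weight onto $[\gamma,1-\gamma]$. We allow any positive deterministic steps with $\eta_T\leqslant\eta_t\leqslant\eta_T\sqrt{T/t}$. This covers both schedules analyzed in \cite{CC}.

\begin{theorem}\label{thm:entropic}
There are absolute constants $c,T_0>0$ such that the following holds. For all $T\geqslant T_0$, all $0<\gamma\leqslant1/8$ and all such steps, some instance satisfying Assumptions~\ref{ass:concave} and~\ref{ass:moment} with $p=2$ has
\[
\E[\Reg_\gamma(T)]\geqslant c\,\sigma\min\Big\{\frac{\sqrt T}{\gamma\log(1/\gamma)},\ \frac T{\log^2T}\Big\}.
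\]
\end{theorem}

\begin{proof}
Rescaling the utility and the steps, assume $\sigma=1$. Put
\[
\eta=\eta_T,\qquad\alpha=\max\Big\{\gamma,\frac{64\log T}{\sqrt T}\Big\},\qquad\ell=\log\frac1\alpha .
\]
For large $T$ we have $\alpha\leqslant1/8$ and $2\leqslant\ell\leqslant\frac12\log T$. It suffices to prove a lower bound of order $\sqrt T/(\alpha\ell)$.

\emph{Small steps.} Suppose that $\eta\leqslant256\alpha\ell/\sqrt T$. Use the mean utility with deterministic rewards $-\theta$ and $0$, where $\theta=\min\{1,1/(4\eta T)\}$. Then $\mathsf h_t$ is nonincreasing, and its expected total decrease is at most $\theta\sum_t\eta_t\leqslant1/2$. With probability at least $1/2$, we therefore have $\mathsf h_t\geqslant-1$ and $\mathsf x_t\geqslant1/4$ throughout. The expected regret is at least $\theta T/16$, which has the required order.

\emph{Large steps: the instance.} Suppose that $\eta>256\alpha\ell/\sqrt T$. We lead the iterate toward weight $\alpha$. There, one large score throws it to the opposite end of the simplex, where the scores are almost always zero. Set
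\[
\epsilon=\frac1{8\alpha\sqrt T}\leqslant\frac18,\qquad\theta=\frac{16\ell}{\eta T}<\frac\epsilon2 .
\]
Let $\phi$ interpolate linearly between the points
\[
(0,-\theta),\quad(\alpha,0),\quad(2\alpha,\theta),\quad(1/2,2\theta),\quad(1,\epsilon).
\]
The function $F(x)=-\int_\alpha^x\phi$ of the first weight is strictly concave and is maximized at $\alpha\in[\gamma,1-\gamma]$. Its centered gradient is $g_1=-(1-x)\phi(x)$, $g_2=x\phi(x)$. Define
\[
f_x(k-1+\xi)=\frac{g_k(x)}{s_k(x)}\ind{\xi<s_k(x)}+\ind{k=1}\sqrt T\big(\ind{\xi<\rho(x)}-\ind{\xi\geqslant1-\rho(x)}\big).
\]
Here $s_1,s_2,\rho$ are continuous, affine between the following ranges, and given by
\[
(s_1,s_2)=\begin{cases}(1,1),&x\leqslant1-2\alpha,\\ \big(\frac1{8T},\frac1{8\alpha T}\big),&x\geqslant1-\alpha,\end{cases}
\qquad
\rho=\begin{cases}\frac1{16\alpha T},&x\leqslant2\alpha,\\0,&x\geqslant4\alpha.\end{cases}
\]
The family is admissible, so Proposition~\ref{prop:realize} provides an instance. For $x\leqslant1-2\alpha$, the second moment of the score is $x(1-x)\phi^2+2x\rho T\leqslant\epsilon^2/4+1/2$. For larger $x$ it is at most $48\alpha^2\epsilon^2T=3/4$. Thus Assumption~\ref{ass:moment} holds.

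\emph{Large steps: the trajectory.} Say that a \emph{spike} occurs when the second term of the score is nonzero. Its conditional probability in any round is at most $1/(2T)$. Couple the algorithm with a copy from which this term is deleted. The two agree until the first spike.

On $[\alpha/2,1/2]$, each step of the copy is directed toward $\alpha$. Its size in logit coordinates is at most
\[
\eta\sqrt T\cdot2\theta\cdot\frac2\alpha=\frac{64\ell}{\alpha\sqrt T}\leqslant\frac12,
\]
so it changes the weight by a factor less than $2$. Hence the copy stays in $[\alpha/2,1/2]$, and it never leaves $I=[\alpha/2,2\alpha]$ after entering it. Up to and including the entrance, no projection occurs and the logit is at least $-\ell$. Outside $I$ its drift is at most $-\eta\theta$. The expected number of rounds spent outside $I$ is therefore at most $\ell/(\eta\theta)=T/16$.

Fix $t\in[T/4,T/2]$. By Markov's inequality, the copy is in $I$ at time $t$ with probability at least $3/4$. An earlier spike has probability at most $1/4$. From a point of $I$, a positive spike has probability at least $1/(32T)$. So, with probability at least $1/(64T)$, the first spike occurs at time $t$, is positive, and starts from $I$. These events are disjoint, and their union has probability at least $1/512$.

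Such a spike has $\mathsf Y_t\geqslant\sqrt T/2$. Before projection, it raises the logit by at least $\eta\sqrt T/(4\alpha)>64\ell$, so $\mathsf x_{t+1}\geqslant1-\alpha$. At that point the score is nonzero with probability at most $s_1+\alpha s_2=1/(4T)$. With conditional probability at least $3/4$, the iterate does not move again before the horizon. Each of the remaining rounds, at least $T/2$ in number, then costs at least $\int_{1/2}^{7/8}\phi\geqslant\epsilon/8$. The expected regret is thus at least a constant multiple of $\epsilon T=\sqrt T/(8\alpha)$.
\end{proof}

\begin{corollary}
Let $K=2$, $p=2$ and let $T$ be large. For every $0<\gamma<1/2$ and all steps as above, the worst-case expected regret of entropic mirror ascent against $\max_\Delta U$ is at least $c\sigma T^{3/4}/\sqrt{\log T}$, for an absolute constant $c>0$. For some tuning it is $O(\sigma T^{3/4}\log^{1/4}T)$. Algorithm~\ref{alg} with $\gamma=0$ has regret $O(\sigma\sqrt T)$ on the same class.
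\end{corollary}

\begin{proof}
If $\gamma\geqslant T^{-1/4}(\log T)^{-1/2}$, the mean utility with rewards $-\sigma$ and $0$ gives regret at least $\sigma\gamma T$. Otherwise $\gamma\log(1/\gamma)\leqslant T^{-1/4}\sqrt{\log T}$, and Theorem~\ref{thm:entropic} applies.

For the upper bound, mixing a maximizer with the uniform weights shows that $\max_\Delta U-U^\star_\gamma\leqslant8\sigma\gamma$, by concavity and Lemma~\ref{lem:osc}. Now use \eqref{eq:source} with $\gamma=(\log T/T)^{1/4}$. The last claim is Theorem~\ref{thm:upper}.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Under the hypotheses behind \eqref{eq:source}, the best possible optimization term is of order $K\sqrt{VT}$ once $T\geqslant K^2$. The dependence on the floor belongs to the entropic update and disappears with a different algorithm. The linear dependence on $K$ belongs to the problem. Resilience reduces it to $\sqrt K$. So does a moment of order $p>2$, precisely when $T$ is at least of order $K^{p/(p-2)}$.

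These are worst-case statements over a class of utilities, and the hard utilities depend on $K$ and $T$. They do not impose a factor $K$ on the variance or Wasserstein examples of \cite{CC}, whose influence functions are uniformly bounded. For $p>2$, we proved the $\sqrt{KT}$ part of the lower bound for score policies only. Our algorithm needs $p$ and $\sigma$, and we have not studied the size of the plug-in bias when there is no floor. Removing the need for these two parameters and bounding that bias are natural next questions.

\begin{thebibliography}{99}\small

\bibitem{AD} S.~Agrawal and N.~R. Devanur. Bandits with concave rewards and convex knapsacks. \emph{ACM Conference on Economics and Computation}, 2014.

\bibitem{Auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem{BP} Q.~Berthet and V.~Perchet. Fast rates for bandit optimization with upper-confidence Frank--Wolfe. \emph{NeurIPS}, 2017. arXiv:1702.06917.

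\bibitem{BCL} S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi. Bandits with heavy tail. \emph{IEEE Transactions on Information Theory}, 59(11):7711--7717, 2013.

\bibitem{CC} M.~Carrasco and A.~Cholaquidis. Concave statistical utility maximization bandits via influence-function gradients. arXiv:2604.22140, 2026.

\bibitem{Cassel} A.~Cassel, S.~Mannor, and A.~Zeevi. A general framework for bandit problems beyond cumulative objectives. \emph{Mathematics of Operations Research}, 2023.

\bibitem{uniINF} Y.~Chen, J.~Huang, Y.~Dai, and L.~Huang. uniINF: Best-of-both-worlds algorithm for parameter-free heavy-tailed MABs. arXiv:2410.03284, 2024.

\bibitem{CZJ} D.~Cheng, X.~Zhou, and B.~Ji. Taming heavy-tailed losses in adversarial bandits and the best-of-both-worlds setting. \emph{NeurIPS}, 2024.

\bibitem{Danskin} J.~M. Danskin. The theory of max-min, with applications. \emph{SIAM Journal on Applied Mathematics}, 14(4):641--664, 1966.

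\bibitem{Foster} D.~J. Foster, Z.~Li, T.~Lykouris, K.~Sridharan, and \'E.~Tardos. Learning in games: Robustness of fast convergence. \emph{NeurIPS}, 2016.

\bibitem{Hampel} F.~R. Hampel. The influence curve and its role in robust estimation. \emph{Journal of the American Statistical Association}, 69:383--393, 1974.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{SCV} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.

\bibitem{Tatli} M.~Tatl{\i}, A.~Mukherjee, Prashanth L.A., K.~Shanmugam, and A.~Tajer. Risk-sensitive bandits: Arm mixture optimality and regret-efficient algorithms. arXiv:2503.08896, 2025.

\bibitem{Vural} N.~M. Vural, L.~Yu, K.~Balasubramanian, S.~Volgushev, and M.~A. Erdogdu. Mirror descent strikes again: Optimal stochastic convex optimization under infinite noise variance. \emph{COLT}, 2022. arXiv:2202.11632.

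\bibitem{WL} C.-Y. Wei and H.~Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.

\bibitem{WS} L.~Wei and V.~Srivastava. Minimax policy for heavy-tailed bandits. \emph{IEEE Control Systems Letters}, 2021.

\bibitem{ZIL} C.~Zhao, S.~Ito, and S.~Li. Heavy-tailed linear bandits: Adversarial robustness, best-of-both-worlds, and beyond. arXiv:2508.13679, 2025.

\end{thebibliography}

\end{document}
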